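# A Short Proof of the Incentive Guarantees of the 1559 and Tipless Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roughgarden analyzed two transaction fee mechanisms in a single-block model: Ethereum's 1559 mechanism and a tipless variant. Both are incentive-compatible for myopic miners (MMIC). The first is proof against off-chain agreements (OCA-proof), and the second is dominant-strategy incentive-compatible (DSIC). When the base fee is not excessively low, each also has the other's guarantee. For the 1559 mechanism this requires that users not overbid, and for the tipless mechanism that its fixed tip equal the miner's marginal cost.

We give a shorter proof, with the same hypotheses and with the original tie-breaking conventions made explicit. One accounting identity gives the unconditional guarantees that involve the miner. The two conditional guarantees are then inherited, because under their hypotheses the two mechanisms select the same block.

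## 1 Introduction

A block has room for only some of the pending transactions, and a transaction fee mechanism decides which ones get in and at what price. Such a mechanism can be gamed by a user, by the miner who assembles the block, or by the miner and the users together. The main result of Roughgarden [R21] says how two mechanisms fare against these three threats.

| Mechanism | MMIC? | DSIC? | OCA-proof? |
|---|---|---|---|
| 1559 | yes | if the base fee is not excessively low and users do not overbid | yes |
| tipless | yes | yes | if the base fee is not excessively low and the tip equals the marginal cost |

The original proof is elementary, but it has six components:

- a general sufficient condition for MMIC;
- two DSIC proofs, each split into cases by valuation;
- a characterization of OCA-proofness;
- two separate applications of that characterization.

How many different arguments does the table need? We use three observations.

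1. In the 1559 mechanism, a coalition that contains the miner and bids truthfully wants exactly what the allocation rule maximizes. The coalition with no users gives MMIC, and the coalition with all users gives OCA-proofness.
2. A user of the tipless mechanism has only two options: be eligible or not.
3. Under the conditions in the table, the two mechanisms select the same block.

The third observation lets each mechanism borrow the other's guarantee. It also explains why the same condition on the base fee appears in both rows.

We reprove the whole table, for arbitrary transaction sizes and marginal cost, without invoking any earlier result. We do not revisit the negative results of [R21] or its discussion of other mechanisms, except for its general MMIC criterion (Remark 5.4).

### Paper Structure

Sections 2–4 recall the model, the three properties, and the two mechanisms. Section 5 states and proves the theorem. Section 6 compares the proof with the original.

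### Related Work

**Earlier proofs.** The model and the theorem are due to Roughgarden [R20, R21]. The survey of Tang and Zhang [TZ23, Section 9] also treats the three properties of the 1559 mechanism in separate propositions. Ganesh, Thomas, and Weinberg [GTW24, Appendix D.1] verify analogous properties one at a time in a different model.

Roughgarden already describes the tipless mechanism as the 1559 mechanism with a fixed tip. He also remarks that both behave as posted prices when the base fee is not excessively low. Our contribution is to use these relationships as proof steps, in place of separate analyses of the two mechanisms.

**Coalitions.** Making an agent's objective coincide with the mechanism's is the classical idea of Groves [G73]. Lemma 5.3 is, in essence, the side-contract-proofness of Chung and Shi [CS23] with truthful reference bids. We believe this property is known for first-price auctions from that line of work, and we claim no novelty for the lemma.

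Gafni and Yaish [GY24] show, in their single-item model, that side-contract-proofness implies OCA-proofness. Treating fake transactions as having value zero is also standard [GY24, CRS24].

**Limits.** Chung, Roughgarden, and Shi [CRS24] prove that, with a finite block size, no nontrivial truthful mechanism has all three properties unconditionally.

## 2 Preliminaries

Fix the history of the chain. It determines a *base fee* $r\ge 0$ and plays no other role. The miner incurs a *marginal cost* $\mu\ge0$ per unit of block space used. We write
$$c=r+\mu .$$

There is a finite set $T$ of pending transactions, each created by a different user. Transaction $t$ has a size $s_t>0$, a private valuation $v_t\ge0$, and a bid $b_t\ge0$. Valuations, bids, and payments are all per unit of size. A set of transactions is *feasible* if its total size is at most the maximum block size.

A mechanism specifies which transactions are *eligible*. It also specifies a payment $p_t\ge0$ to the miner and a burn $q_t\ge0$ for each included transaction. Finally, it has an *allocation rule* that recommends a block.

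The miner need not follow the recommendation. It may create a set $F$ of fake transactions, with any sizes and bids, and publish any feasible set $B\subseteq T\cup F$ of eligible transactions.

## 3 Three Forms of Incentive Compatibility

The creator of $t\in T$ has utility $s_t(v_t-p_t-q_t)$ if $t\in B$, and $0$ otherwise. The miner has utility
$$\sum_{t\in B\cap T}s_t(p_t-\mu)\;-\;\sum_{t\in B\cap F}s_t(q_t+\mu).$$

A *bidding strategy* maps valuations to bids. It is *individually rational* if no user has negative utility when all users adopt it and the miner follows the allocation rule.

**Definition 3.1 (DSIC).** A mechanism is *DSIC* if some bidding strategy maximizes each user's utility whatever the others bid, provided the miner follows the allocation rule.

**Definition 3.2 (MMIC).** A mechanism is *MMIC* if, for all $T$ and all bids, the miner maximizes its utility by creating no fake transactions and following the allocation rule.

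An *off-chain agreement* (OCA) specifies the users' bids, the block, and arbitrary transfers between the users and the miner.

**Definition 3.3 (OCA-Proof).** Let $\sigma$ be an individually rational bidding strategy. A mechanism is *OCA-proof at $(T,\mathbf v)$ with $\sigma$* if no OCA makes the miner and every user strictly better off than when the users bid by $\sigma$ and the miner follows the allocation rule. It is *OCA-proof* if one $\sigma$ works for all $(T,\mathbf v)$.

## 4 The 1559 and Tipless Mechanisms

For a vector $\mathbf w$ indexed by transactions, define
$$W_{\mathbf w}(B)=\sum_{t\in B}s_t(w_t-c)
\qquad\text{and}\qquad
E(\mathbf w)=\{t\in T: w_t\ge c\}.$$

**Definition 4.1 (1559 Mechanism).** A transaction is eligible if $b_t\ge r$. If included, it pays $p_t=b_t-r$ and burns $q_t=r$. The allocation rule selects a feasible set of eligible transactions that maximizes $W_{\mathbf b}$. When $E(\mathbf b)$ is feasible, it is such a maximizer, and it is the one selected. Other ties are broken arbitrarily.

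**Definition 4.2 (Tipless Mechanism).** Fix a tip $\delta\ge0$. A transaction is eligible if $b_t\ge r+\delta$. If included, it pays $p_t=\delta$ and burns $q_t=r$. The allocation rule selects a feasible set of eligible transactions of maximum total size if $\delta\ge\mu$, and the empty set if $\delta<\mu$. Its choice depends on the bids only through the set of eligible transactions.

**Definition 4.3 (Excessively Low Base Fee).** The base fee is *excessively low* for $(T,\mathbf v)$ if $E(\mathbf v)$ is not feasible.

**Remark 4.4 (Ties).** The convention in Definition 4.2 is stated in [R21]. The one in Definition 4.1 is used implicitly in the proof of Theorem 5.7 there, and it appears explicitly in [BGR23, Example 2.13] for $\mu=0$. It is needed for the DSIC claim. If a bid of exactly $c$ could be left out despite spare room, a user with $v_t>c$ would gain by bidding slightly more.

## 5 Main Result

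**Theorem 5.1 (Roughgarden [R21]).** *For every base fee $r$ and marginal cost $\mu$:*

- **(a)** *Both mechanisms are MMIC.*
- **(b)** *The 1559 mechanism is OCA-proof, with truthful bidding as $\sigma$.*
- **(c)** *The tipless mechanism is DSIC, with dominant bid $\min\{v_t,r+\delta\}$.*

*If, in addition, the base fee is not excessively low for $(T,\mathbf v)$:*

- **(d)** *In the 1559 mechanism, the bid $\min\{v_t,c\}$ maximizes user $t$'s utility whenever no other user bids above their valuation.*
- **(e)** *The tipless mechanism with $\delta=\mu$ is OCA-proof at $(T,\mathbf v)$, with truthful bidding as $\sigma$.*

Neither mechanism charges more than the bid, so truthful bidding is individually rational in both. We also use the following restatement of the definitions.

**Remark 5.2 (Rounding).** Discard the transactions that are ineligible in the tipless mechanism, and reset every remaining bid to $r+\delta$. On these rounded bids, the 1559 mechanism has the tipless payments and burns. The tipless block maximizes the resulting 1559 objective, $(\delta-\mu)\sum_{t\in B}s_t$.

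### 5.1 Coalitions That Contain the Miner

**Lemma 5.3 (Aligned Objectives).** *In the 1559 mechanism, fix a set $S\subseteq T$ of users and the bids outside $S$. The total utility of the miner and $S$ is maximized when $S$ bids truthfully and the miner publishes any feasible set of eligible real transactions that maximizes $W_{\mathbf b}$.*

*Proof.* Set $w_t=v_t$ on $S$, $w_t=b_t$ on $T\setminus S$, and $w_t=0$ on fake transactions. Per unit of size, an included transaction gives the coalition $(v_t-b_t)+(b_t-c)$ if it is in $S$, $b_t-c$ if it is in $T\setminus S$, and $-c$ if it is fake. So, whatever the coalition does,
$$\text{total utility of the coalition}=W_{\mathbf w}(B).\tag{1}$$
Fake transactions contribute nonpositive terms, so (1) is at most the maximum of $W_{\mathbf w}$ over feasible subsets of $T$. Truthful bidding makes $\mathbf b=\mathbf w$ on $T$. The miner's block then attains this maximum, since ineligible transactions would contribute negative terms. ∎

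*Proof of (a) and (b).* Taking $S=\emptyset$ shows that the 1559 mechanism is MMIC. Doing so on the rounded bids shows that the tipless mechanism is MMIC.

Taking $S=T$ shows that no OCA increases the total utility, because transfers cancel. Hence no OCA makes everyone strictly better off. ∎

**Remark 5.4 (Separable Payments).** The general criterion of [R21, Theorem 5.2] follows in the same way, though we do not need it. Suppose each $p_t$ is independent of the rest of the block, the burns are arbitrary, and the allocation rule maximizes $\sum_{t\in B}s_t(p_t-\mu)$. From any block, the miner earns at most what it would in the 1559 mechanism with $r=0$ and bids $p_t$, with equality if there are no fake transactions. Lemma 5.3 with $S=\emptyset$ then gives MMIC.

### 5.2 Users of the Tipless Mechanism

*Proof of (c).* Fix the other bids. Every ineligible bid gives user $t$ utility $0$. All eligible bids produce the same block, and hence the same utility $x\,s_t(v_t-r-\delta)$, where $x\in\{0,1\}$ indicates whether that block contains $t$. The bid $\min\{v_t,r+\delta\}$ is eligible exactly when $v_t-r-\delta\ge0$, so it takes the better option. ∎

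### 5.3 Exchanging the Guarantees

From here on, the base fee is not excessively low and the tipless mechanism has $\delta=\mu$.

**Lemma 5.5 (Same Block).** *If no user overbids, both allocation rules select $E(\mathbf b)$.*

*Proof.* The set $E(\mathbf b)\subseteq E(\mathbf v)$ is feasible, so the 1559 rule selects it. It is also the set of all eligible transactions of the tipless mechanism, so the tipless rule selects it. ∎

*Proof of (d).* Fix the other bids. Let $u$ and $u'$ be user $t$'s utility, as a function of its bid, in the 1559 and tipless mechanisms respectively. Let $b^*=\min\{v_t,c\}$.

For any bid $b_t\le v_t$, the two blocks agree by Lemma 5.5. If $t$ is included, it is charged $b_t\ge c$ by the first mechanism and $c$ by the second. Thus $u(b_t)\le u'(b_t)$, with equality if $b_t\le c$. By (c),
$$u(b_t)\le u'(b_t)\le u'(b^*)=u(b^*).$$
A bid above $v_t$ gives utility at most $0\le u(b^*)$. ∎

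*Proof of (e).* By (1) with $S=T$, and by rounding, the total utility in either mechanism is $W_{\mathbf v}(B)$. Under truthful bids, the 1559 block maximizes this quantity by Lemma 5.3, and the tipless block is the same by Lemma 5.5. So no OCA increases the total utility, and none makes everyone strictly better off. ∎

## 6 Discussion

**What has been removed.** The correspondence with [R21] is as follows.

| Result in [R21] | Here |
|---|---|
| Theorem 5.2 and Corollary 5.3 (MMIC) | Lemma 5.3 with $S=\emptyset$ |
| Corollary 5.14 (1559, OCA-proof) | Lemma 5.3 with $S=T$ |
| Proposition 5.11 (characterization of OCA-proofness) | not needed, beyond the fact that transfers cancel |
| Theorem 5.5 (tipless, DSIC) | a choice between two options |
| Theorem 5.7 (1559, conditionally DSIC) | inherited from the tipless mechanism |
| Corollary 5.15 (tipless, conditionally OCA-proof) | inherited from the 1559 mechanism |

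The proof needs no family of shaded bidding strategies and no separate treatment of high-value and low-value users. The assumption on the base fee is used once, in the first sentence of the proof of Lemma 5.5.

**Other block constraints.** The only fact used about feasibility is that subsets of feasible sets are feasible. Theorem 5.1 therefore holds, with the same definitions and proof, for any nonempty family of feasible blocks that is closed under taking subsets. Examples include limits on several resources at once and pairs of conflicting transactions.
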